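# Stochastic Approximation with Stateful Decision-Dependent Distributions: Exact Efficiency Bounds and a Threshold at State Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the equilibrium of a decision-dependent problem can be estimated when the population has an observed Markov state and the learner may deploy arbitrary decisions. The state consists of a finite label and $D$ continuous coordinates. We assume transition densities bounded above and below, Wasserstein contraction in the state, smoothness in the decision, and a strongly monotone mean field with an interior zero. Losses are bounded, Lipschitz, symmetric, and quasiconvex. For $D\le2$, the local asymptotic minimax risk is the value of an explicit design problem, in which deployments away from equilibrium steer the state. The variance of averaged stochastic approximation can then be suboptimal by an arbitrarily large factor. For $D\ge3$, at every instance with a Lipschitz density, this gain is unattainable within the model class and averaging is exactly optimal.

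## 1 Introduction

A deployed learning rule often changes the data on which it will be retrained. Performative prediction (Perdomo et al., 2020) describes this feedback by a distribution map $x\mapsto\mathcal D(x)$ and seeks an *equilibrium*. In the interior of the decision set, this is a zero $x^\star$ of
$$R(x)=\mathbb E_{z\sim\mathcal D(x)}\,G(x,z),$$
where $G$ may be the gradient of a loss or the stacked gradients of a game.

Cutler, Díaz, and Drusvyatskiy (2024) studied the case in which each deployment returns a fresh sample from $\mathcal D(x)$. They proved that averaged stochastic forward-backward iterates are asymptotically normal, and locally minimax optimal among procedures whose deployments converge to $x^\star$. They also observed that a real population needs time to adapt.

A standard way to model adaptation is to give the population a state (Brown et al., 2022; Li and Wai, 2022). Deploying $x$ in state $s$ produces data $y$ and a new state $s'$ according to a kernel $P_x(s,\cdot)$. The distribution $\mathcal D(x)$ is the long-run law of $z=(y,s')$ when $x$ is held fixed. The stochastic forward-backward method becomes
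$$z_t=(y_t,s_{t+1})\sim P_{x_t}(s_t,\cdot),\qquad x_{t+1}=\operatorname{proj}_{\mathcal X}\big(x_t-\eta_tG(x_t,z_t)\big).\tag{SFB}$$

A deployment now both measures the population and moves it. A decision far from $x^\star$ reveals little about the response at $x^\star$, but it can lead to states where the next measurement is valuable. Requiring deployments to converge rules out such *steering*. We remove that requirement and reach the following conclusion.

> At smooth instances of the Wasserstein–Lipschitz model, steering can beat averaged SFB only if the state has at most two continuous coordinates.

### 1.1 Summary of Main Results

Let $\pi$ be the stationary density of the state at $x^\star$, and put $W=\nabla R(x^\star)$. Let $\Gamma(s)$ be the covariance that one transition out of $s$ contributes to the long-run noise. Averaged SFB has asymptotic covariance
$$V_0=W^{-1}\Big(\int\Gamma(s)\,\pi(s)\,ds\Big)W^{-\top}.$$
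A *steering rule* $\varphi$ chooses, in each state, between deploying the equilibrium and deploying other decisions. If $\nu_\varphi(s)$ is the long-run frequency of being in $s$ and deploying the equilibrium, set
$$V_\varphi=W^{-1}\Big(\int\Gamma(s)\,\frac{\pi(s)^2}{\nu_\varphi(s)}\,ds\Big)W^{-\top}.$$

**Theorem 1 (Optimal steering, informal; see Theorems 9 and 10).** *Let the state be observed and range over $F\times[0,1]^D$, with $F$ finite. Suppose that its transition densities are bounded above and below, that the response is Wasserstein–Lipschitz and contractive in the state, and that the response and $G$ are smooth in the decision. Suppose that $R$ is strongly monotone with an interior zero. Let $\mathcal L$ be a bounded, Lipschitz, symmetric, quasiconvex loss. If $D\le2$, the local asymptotic minimax risk over all adaptive procedures equals*
$$\inf_\varphi\ \mathbb E\,\mathcal L\big(\mathsf N(0,V_\varphi)\big).$$
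*An algorithm that does not know the response comes arbitrarily close to this value.*

**Theorem 2 (Optimality of averaging, informal; see Theorem 10).** *In the same setting, let $D\ge3$ and let the true response have a bounded Lipschitz density. Then the local asymptotic minimax risk equals $\mathbb E\,\mathcal L(\mathsf N(0,V_0))$, and averaged SFB attains it.*

The ratio of the two variances is unbounded, already for scalar mean estimation with two states and arbitrarily weak performativity (Example 12). Proposition 11 gives a necessary and sufficient condition for them to agree. The condition holds when there is no state, so in that case averaged SFB remains optimal against procedures whose deployments do not converge.

The threshold comes from the window $n^{-1/2}\ll\delta\ll n^{-1/D}$, which is nonempty exactly when $D\ge3$. Cells of side $\delta$ are then small enough that few are visited twice in $n$ steps. They are also large enough that a Lipschitz kernel can change by $n^{-1/2}$ across one. We use the position within a cell to store an undetectable record of whether the learner has recently steered.

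The results have limitations. Steering spends a positive fraction of deployments away from equilibrium, and Theorem 10(iv) shows that this is necessary for any gain. The threshold refers to the Wasserstein–Lipschitz class, and we do not treat smoother classes or boundary equilibria.

### 1.2 Related Work

**Learning with decision-dependent distributions.** Stateful responses have been studied for convergence and stability by Brown et al. (2022), Li and Wai (2022), and Farina and Perdomo (2026). The inference results of Cutler et al. (2024), Zhang et al. (2026), and Gao et al. (2026) concern responses without a state.

**Stochastic approximation.** The averaging theorem of Polyak and Juditsky (1992) has been extended to controlled Markov noise; see Benveniste et al. (1990) for the method and Fort (2015) for central limit theorems. Theorem 5 is a locally uniform version of these known results. For Markov data that the learner cannot influence, efficiency results appear in Greenwood and Wefelmeyer (1995) and Li et al. (2023).

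**Experimental design and off-policy evaluation.** The closest precedent for Theorem 1 is Glynn et al. (2020). They compare two treatments on a finite state space, obtain a variance of the form $V_\varphi$, and optimize it over policies with convergent sampling frequencies. The idea of using one action to reach states that are informative about another appears there. Our final estimator has the doubly robust form of Kallus and Uehara (2022) and Liao et al. (2022). Those works require rates for the nuisance estimates, whereas our density ratio has no quantitative smoothness. We combine undersmoothing on separate samples (Newey and Robins, 2018) with multigrid value iteration (Chow and Tsitsiklis, 1991).

**Local minimax lower bounds in estimation.** Our first lower bound uses the tilts of Cutler et al. (2024) and a Hájek–Le Cam argument with random information; compare Jeganathan (1982) and Armstrong (2022). Ritov and Bickel (1990) showed that information bounds can be unattainable. Perturbations by bumps with random signs are classical, and $D\le2$ matches the root-$n$ threshold of Robins et al. (2009) for nuisances of smoothness one and zero. Here the rate is root-$n$ on both sides of the threshold. Identifying the exact constant requires a perturbation that relays information through many transitions, which is the new step in Section 5.2.

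### 1.3 Outline

Sections 2 and 3 fix notation and the model. Section 4 analyzes averaged SFB and the steered estimator, and Section 5 proves the matching lower bounds. The more standard arguments are in the appendices.

## 2 Notation and Definitions

We write $\|a\|_{\rm TV}$ for the total mass of $|a|$, where $a$ is a signed measure, and $a(f)=\int f\,da$. Kernels are normed by $\|P\|=\sup_s\|P(s,\cdot)\|_{\rm TV}$. The Wasserstein-1 distance is $W_1$. Constants $C$ depend only on the problem and the loss.

**Losses.** Fix a bounded, Lipschitz, symmetric, quasiconvex function $\mathcal L\colon\mathbf R^d\to[0,\infty)$. For $V\succeq0$, put $\Phi(V)=\mathbb E\mathcal L(Z)$ with $Z\sim\mathsf N(0,V)$. Anderson's lemma states that $\mathbb E\mathcal L(Z+v)\ge\Phi(V)$ for all $v$ (van der Vaart, 1998, Lemma 8.5). Hence $\Phi$ is monotone in the semidefinite order. It is also continuous, and for $0\le\theta\le\frac12$, uniformly in $V$,
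$$\Phi(V+\theta I)\le\Phi(V)+C\sqrt\theta,\qquad\Phi\big(V/(1-\theta)\big)\le\Phi(V)+C\theta.\tag{1}$$
The second bound follows by comparing $\mathsf N(0,I)$ and $\mathsf N(0,I/(1-\theta))$ in total variation.

**Martingale central limit theorem.** Consider an array of uniformly bounded martingale differences whose average conditional covariance is $\Sigma_n+o_P(1)$, with $\Sigma_n$ deterministic. Then the bounded-Lipschitz distance between the law of the normalized sum and $\mathsf N(0,\Sigma_n)$ tends to zero. This is Corollary 3.1 of Hall and Heyde (1980), applied along subsequences.

## 3 Background on Learning with Stateful Responses

Let $\mathcal X\subset\mathbf R^d$ be compact and convex. The state space is $\mathcal S=F\times[0,1]^D$, with $F$ finite and $D\ge0$. The distance between two states is the Euclidean distance, plus one if their labels differ. Let $m$ be the uniform probability on $\mathcal S$. We write $\|\cdot\|_p$ for the norm of $L^p(m)$ and identify measures with their densities when these exist. Let $\mathcal Y$ be a bounded Polish metric space, and give $\mathcal Z=\mathcal Y\times\mathcal S$ the sum metric.

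A *model* is a family of Markov kernels $P_x$ from $\mathcal S$ to $\mathcal Z$, indexed by $x\in\mathcal X$. We write $Q_x$ for its state marginal. Fix $\kappa,\rho\in(0,1)$ and $M>0$, and call a model *regular* if it satisfies the following.

**Assumption 1 (Regular response).**

(i) **(Mixing)** Each $Q_x(s,\cdot)$ has a density $q_x(s,\cdot)$ with values in $[\kappa,1/\kappa]$.

(ii) **(Lipschitz in the state)** For all $x,s,\bar s$,
$$W_1\big(P_x(s,\cdot),P_x(\bar s,\cdot)\big)\le M\operatorname{dist}(s,\bar s),\qquad W_1\big(Q_x(s,\cdot),Q_x(\bar s,\cdot)\big)\le\rho\operatorname{dist}(s,\bar s).$$

(iii) **(Smooth in the decision)** The map $x\mapsto P_x$ is differentiable in the kernel norm. Its derivative is bounded by $M$ and is $M$-Lipschitz.

Let $\pi_x$ be the stationary law of $Q_x$, and define $R$ using $\mathcal D(x)=\pi_xP_x$. We impose the next assumption on the true model $P$ throughout.

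**Assumption 2 (Base problem).**

(i) **(Slack)** $P$ satisfies Assumption 1 with constants strictly better than $(\kappa,\rho,M)$.

(ii) **(Smooth field)** The known map $G\colon\mathcal X\times\mathcal Z\to\mathbf R^d$ is bounded and Lipschitz, and $\nabla_xG(\cdot,z)$ is Lipschitz uniformly in $z$.

(iii) **(Monotonicity)** $R$ is strongly monotone and has a zero $x^\star\in\operatorname{int}\mathcal X$.

Strong monotonicity holds, for instance, under the sensitivity conditions of Cutler et al. (2024) on $\mathcal D$ and $G$.

If a Markov kernel $Q$ has densities in $[\kappa,1/\kappa]$, then $Q^\circ=Q-\kappa m$ has mass $1-\kappa$. The stationary law of $Q$, and a solution of the Poisson equation $h-Qh=f$ for $f$ of stationary mean zero, are respectively
$$\kappa m\sum_{j\ge0}(Q^\circ)^j\qquad\text{and}\qquad h=\sum_{j\ge0}(Q^\circ)^jf.\tag{2}$$
Thus $\|h\|_\infty\le C\|f\|_\infty$. Also $\|h\|_2\le C\|f\|_2$, because $Q^\circ$ maps $L^2$ into $L^\infty$.

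Let $h_x$ be this solution for $Q_x$ and $f=P_xG(x,\cdot)-R(x)$. With $z=(y,s')$, define
$$\xi_x(s,z)=G(x,z)-R(x)+h_x(s')-h_x(s),\qquad\Gamma_x(s)=\int\xi_x\xi_x^\top\,P_x(s,dz).$$
The vector $\xi_x(s,\cdot)$ has mean zero under $P_x(s,\cdot)$. We drop the subscript from $\pi,Q,h,\xi,\Gamma$ when $x=x^\star$, and set
$$W=\nabla R(x^\star),\qquad\Sigma=\pi(\Gamma),\qquad V_0=W^{-1}\Sigma W^{-\top}.$$

Let $\mathcal N_\tau$ be the set of regular models $P'$ with $\sup_x\|P'_x-P_x\|\le\tau$. We write $P^n\to P$ if $P^n\in\mathcal N_{\tau_n}$ with $\tau_n\to0$. The following lemma is proved in Appendix A.1.

**Lemma 3 (Stability).**

(i) *Uniformly over regular models, $R$, $h_x$, and $\xi_x$ are bounded, are Lipschitz in all arguments, and have Lipschitz derivatives in $x$. They depend continuously on the model in the supremum norm.*

(ii) *For regular $P'$, with mean field $R'$ and stationary law $\pi'$ at $x^\star$,*
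$$R'(x^\star)=\iint\xi(s,z)\,P'_{x^\star}(s,dz)\,\pi'(ds).\tag{3}$$

(iii) *If $P^n\to P$, then $R^n\to R$ in $C^1(\mathcal X)$. For large $n$, the maps $R^n$ are uniformly strongly monotone and have zeros $x_n^\star$ satisfying*
$$x_n^\star-x^\star=-\big(W^{-1}+o(1)\big)R^n(x^\star).\tag{4}$$

**Definition 4 (Procedures and risks).** A *procedure* with horizon $n$ starts from a fixed state $s_0$. At each time $t<n$ it chooses $x_t\in\mathcal X$ measurably from the history and a random seed, and observes $z_t=(y_t,s_{t+1})$. It then outputs $\widehat x_n$. Put
$$r_{n,\tau}=\sup_{P'\in\mathcal N_\tau}\mathbb E_{P'}\,\mathcal L\big(\sqrt n(\widehat x_n-x^\star_{P'})\big).$$
The *local risk* of a sequence of procedures and the *local asymptotic minimax risk* are, respectively,
$$\lim_{\tau\downarrow0}\limsup_{n\to\infty}r_{n,\tau}\qquad\text{and}\qquad\mathfrak M=\lim_{\tau\downarrow0}\liminf_{n\to\infty}\inf_{\text{procedures}}r_{n,\tau}.$$

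Every local risk is at least $\mathfrak M$. By a diagonal argument, a local risk can be bounded above by bounding the limiting risk along every sequence $P^n\to P$.

## 4 Convergence and Asymptotic Normality

We begin with averaged SFB. The proof is in Appendix A.2.

**Theorem 5 (Averaged SFB).** *Let $\eta_t\propto(t+1)^{-\alpha}$ with $\alpha\in(\frac12,1)$, and let $\bar x_n$ be the average of the first $n$ SFB iterates. Under any sequence $P^n\to P$,*
$$\sqrt n(\bar x_n-x_n^\star)\rightsquigarrow\mathsf N(0,V_0).$$
*In particular, the local risk of averaged SFB is $\Phi(V_0)$.*

**Definition 6 (Steering rule).** A *rule* is a Markov kernel $\varphi$ from $\mathcal S$ to $\mathcal X\cup\{\star\}$ with $\inf_s\varphi(\star\mid s)>0$. The symbol $\star$ is the instruction to deploy the equilibrium. With $\pi_\varphi$ the stationary density of the state under $\varphi$, put
$$\nu_\varphi=\varphi(\star\mid\cdot)\,\pi_\varphi,\qquad w_\varphi=\pi/\nu_\varphi,\qquad V_\varphi=W^{-1}\pi(w_\varphi\Gamma)W^{-\top},\qquad\Phi^\star=\inf_\varphi\Phi(V_\varphi).$$

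The rule that always selects $\star$ has covariance $V_0$.

Rules can be mixed through their occupation measures. Let $\mathcal O$ be the set of probability measures $\mu$ on $\mathcal S\times\mathcal X$ such that $\int(Q_xf-f)(s)\,d\mu=0$ for all continuous $f$. This set is convex and weakly compact, and it contains $\mu_0=\pi\otimes\delta_{x^\star}$. Given $\mu\in\mathcal O$ and $\theta\in(0,1)$, disintegrate $(1-\theta)\mu+\theta\mu_0$ and read the atom at $x^\star$ as $\star$. This gives a rule $\varphi$ with
$$\nu_\varphi=(1-\theta)\,\mu(\cdot\times\{x^\star\})+\theta\pi,\qquad\varphi(\star\mid\cdot)\ge\theta\kappa^2.\tag{5}$$

For the rest of this section let $D\le2$. The learner can append independent uniform coordinates to the state, which preserves the assumptions and does not increase $\Phi^\star$. We therefore take $D=2$.

### 4.1 The Steered Estimator

Fix $\varepsilon\in(0,\kappa^2/6)$. The estimator needs a good rule, its weights, and the Poisson solution. The first two need only be consistent, and Appendix A.3 obtains them from histograms.

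**Lemma 7 (Pilot).** *Let $P^n\to P$ and $\tilde x=x^\star+o_P(1)$. From $o(n)$ further steps one can compute a matrix $\widehat W$, a rule $\widehat\varphi$ with $\widehat\varphi(\star\mid\cdot)\ge\varepsilon$, and a function $0\le\widehat w\le(\kappa^2\varepsilon)^{-1}$ such that*
$$\widehat W=W+o_P(1),\qquad\|\widehat w-w_{\widehat\varphi}\|_2=o_P(1),\qquad\Phi(V_{\widehat\varphi})\le\Phi^\star+C\varepsilon+o_P(1).$$

Since $\widehat w$ comes with no rate, we must estimate linear functionals of the Poisson solution at rate $n^{-1/2}$, without losing a logarithm.

Put $r=1-\kappa/2$, and choose an integer $T$ with $r^T\le2^{-8}$. Given integers $\ell$ and $K$, deploy $\tilde x$ during rounds $j=0,\dots,J-1$, where $J=T\ell$. Round $j$ uses the dyadic partition of $\mathcal S$ into $k_j=|F|\delta_j^{-2}$ squares of side $\delta_j=2^{\lfloor j/T\rfloor-\ell}$, and it lasts $\lceil2Kk_j/\kappa\rceil+1$ steps. The total length is of order $K4^\ell$.

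For a square $B$ with center $c_B$, let $\mathcal T_j(B)$ contain the first $K$ times in round $j$ at which $s_t\in B$, or all such times if there are fewer. Set $\widehat h_J=0$, and for $s\in B$ define backwards
$$\widehat h_j(s)=\frac1K\sum_{t\in\mathcal T_j(B)}\big[G(\tilde x,z_t)+\widehat h_{j+1}(s_{t+1})\big]+\Big(1-\frac{|\mathcal T_j(B)|}K\Big)\widehat h_{j+1}(c_B).\tag{6}$$
The estimate is $\widehat h=\widehat h_0$. Below, $\tilde Q,\tilde h,\tilde\xi,\tilde R$ denote the objects at $\tilde x$ of the model generating the data.

**Lemma 8 (Poisson solution).** *Fix a regular model and a point $\tilde x$, and let $K\ge576\kappa^{-4}$. Put $\Delta=\widehat h-\tilde h$ and $\delta=2^{-\ell}+\|\tilde R\|$. For every deterministic signed density $a$ of total mass zero,*
$$\mathbb E\|a(\Delta)\|^2\le C\delta^2\|a\|_2^2,\qquad\text{and}\qquad\mathbb E\|\Delta-m(\Delta)\|_2^2\le C\big(K^{-1}+2^\ell\delta^2\big).$$

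*Proof.* Let $a_0$ be any signed measure of mass zero. We follow it through the adjoint of (6). In round $j$, put $\beta_t=a_j(B)/K$ for $t\in\mathcal T_j(B)$ and $\beta_t=0$ at other times. Define
$$a_{j+1}=\sum_t\beta_t\,\delta_{s_{t+1}}+e_j,\qquad e_j=\sum_Ba_j(B)\Big(1-\frac{|\mathcal T_j(B)|}K\Big)\delta_{c_B},$$
where $\delta_{s}$ denotes a point mass. Each $a_j$ has mass zero, and $\beta_t$ is determined before $z_t$ is drawn.

**Step 1 (Contraction).** Over the squares of round $j$, let
$$\|a\|_{1,j}=\sum_B|a(B)|,\qquad\|a\|_{2,j}^2=k_j\sum_Ba(B)^2,\qquad|a|_j=\|a\|_{1,j}+\tfrac{\kappa^2}2\|a\|_{2,j}.$$
We have $\|a\|_{1,j}\le\|a\|_{2,j}$, and both seminorms decrease when the partition is coarsened. Write $a_{j+1}=b+g+e_j$, where
$$b=\sum_t\beta_t\tilde Q(s_t,\cdot),\qquad g=\sum_t\beta_t\big(\delta_{s_{t+1}}-\tilde Q(s_t,\cdot)\big).$$

Condition on the start of the round. Orthogonality of martingale differences gives
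$$\mathbb E\|g\|_{2,j}^2\le k_j\,\mathbb E\sum_t\beta_t^2\le\|a_j\|_{2,j}^2/K.$$
The number of visits to a square dominates a binomial variable with mean at least $2K$. By Chebyshev's inequality, it is below $K$ with probability at most $2/K$. Hence $\mathbb E\|e_j\|_{2,j}^2\le2\|a_j\|_{2,j}^2/K$.

The density of $b$ is bounded by $\|a_j\|_{1,j}/\kappa$. Since $\sum_t\beta_t=-e_j(\mathcal S)$, splitting $\tilde Q=\kappa m+\tilde Q^\circ$ also gives
$$\|b\|_{1,j}\le(1-\kappa)\|a_j\|_{1,j}+\|e_j\|_{2,j}.$$
Combining these bounds, and using $6K^{-1/2}\le\kappa^2/4$, yields
$$\big(\mathbb E|a_{j+1}|_{j+1}^2\big)^{1/2}\le r\|a_j\|_{1,j}+6K^{-1/2}\|a_j\|_{2,j}\le r\,|a_j|_j.$$
Removing the conditioning and iterating, we obtain the first of the bounds
$$\mathbb E|a_j|_j^2\le r^{2j}|a_0|_0^2,\qquad\|a_{j+1}\|_{\rm TV}\le\min\{|a_j|_j,\|a_0\|_{\rm TV}\}.\tag{7}$$
The second follows directly from the definition of $a_{j+1}$.

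**Step 2 (Error decomposition).** By (6), $a_0(\widehat h)$ is the sum of $\beta_tG(\tilde x,z_t)$ over all rounds. Within round $j$, the definition of $\tilde\xi$ and Lipschitz continuity of $\tilde h$ give
$$\sum_t\beta_tG(\tilde x,z_t)+a_{j+1}(\tilde h)=\sum_t\beta_t\tilde\xi(s_t,z_t)+a_j(\tilde h)+O\big((\delta_j+\|\tilde R\|)\|a_j\|_{\rm TV}\big).$$
Sum over the rounds. Since $2^{J/T}\delta\ge1$, the final term $a_J(\tilde h)$ fits the same error bound, so
$$a_0(\Delta)=\sum_{\text{all }t}\beta_t\tilde\xi(s_t,z_t)+O\Big(\delta\sum_{j=0}^J2^{j/T}\|a_j\|_{\rm TV}\Big).\tag{8}$$
By (7), the martingale has second moment at most
$$C\sum_j\frac{r^{2j}|a_0|_0^2}{Kk_j}\le\frac{C|a_0|_0^2}{K4^\ell}.$$

**Step 3 (Two choices of $a_0$).** For $a_0=a$, both $|a_0|_0$ and $\|a_0\|_{\rm TV}$ are at most $2\|a\|_2$. Then (7) and (8) give the first claim.

For $a_0=\delta_s-m$, we have $|a_0|_0\le C2^\ell$ and $\|a_0\|_{\rm TV}\le2$. Thus
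$$\mathbb E\|a_{j+1}\|_{\rm TV}^2\le2\,\mathbb E|a_j|_j\le Cr^j2^\ell.$$
As $\sum_j2^{j/T}r^{j/2}<\infty$, (8) gives $\mathbb E\|\Delta(s)-m(\Delta)\|^2\le C(K^{-1}+2^\ell\delta^2)$. Integrating over $s$ proves the second claim. ∎

**Algorithm 1 (Steered one-step method).** *Input:* the horizon $n$ and the accuracy $\varepsilon$.

1. Run SFB for $\lfloor\varepsilon n\rfloor$ steps, and let $\tilde x$ be the average iterate.
2. Compute $\widehat W,\widehat\varphi,\widehat w$ as in Lemma 7.
3. Compute $\widehat h$ with $K=\lceil576(\kappa\varepsilon)^{-4}\rceil$ and the largest $\ell$ for which at most $\varepsilon n$ steps are needed.
4. Follow $\widehat\varphi$ for the remaining time, deploying $\tilde x$ whenever it selects $\star$. Let $I_t$ indicate that selection. Discard the first step, and use the other $n'$ steps to output
$$\widehat x_n=\tilde x-\widehat W^{-1}\,\frac1{n'}\sum_tI_t\,\widehat w(s_t)\big[G(\tilde x,z_t)+\widehat h(s_{t+1})-\widehat h(s_t)\big].$$

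The only information about the response that the algorithm uses is $\kappa$.

**Theorem 9 (Steered estimator).** *If $D\le2$, the local risk of Algorithm 1 is at most $\Phi^\star+C\varepsilon$.*

### 4.2 Proof of Theorem 9

Fix $P^n\to P$. By Theorem 5 and Lemma 3,
$$\tilde x-x_n^\star=O_P(n^{-1/2}),\qquad\tilde R=W(\tilde x-x_n^\star)+o_P(n^{-1/2}).$$
For fixed $\varepsilon$, the number $2^\ell$ is of order $\sqrt n$, so $\delta=O_P(n^{-1/2})$ in Lemma 8. This is where the dimension enters. Also $n'\ge(1-3\varepsilon)n$ for large $n$.

Let $\tilde\nu$ be the stationary density of selecting $\star$ in step 4 under $P^n$. By (2) and Lemma 7, $\widehat w\tilde\nu=\pi+o_P(1)$ in $L^2$. The signed density
$$a=(\widehat w\tilde\nu)\tilde Q-\widehat w\tilde\nu$$
therefore satisfies $\|a\|_2=o_P(1)$. It has mass zero and is determined before step 3.

The bracket in step 4 equals
$$\tilde R+\tilde\xi(s_t,z_t)+\big[\Delta(s_{t+1})-\Delta(s_t)\big].$$
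The average of $I_t\widehat w(s_t)$ tends to one in probability. Hence the first term contributes $\tilde R+o_P(n^{-1/2})$, which cancels the error of $\tilde x$.

For the last term, put $U_t=I_t\widehat w(s_t)[\Delta(s_{t+1})-\Delta(s_t)]$ and condition on steps 1–3. The stationary mean of $U_t$ is $a(\Delta)$, which is $o_P(n^{-1/2})$ by the first bound of Lemma 8. All retained states have conditional densities at most $1/\kappa$. Applying the $L^2$ bound in (2) to the conditional mean of $U_t$ given $s_t$, and decomposing into martingale and telescoping sums, we get
$$\mathbb E\Big\|\frac1{\sqrt{n'}}\sum_t\big(U_t-a(\Delta)\big)\Big\|^2\le C\varepsilon^{-2}\|\Delta-m(\Delta)\|_2^2.$$
By the second bound of Lemma 8, the right side has expectation at most $C\varepsilon^2+o_P(1)$ given steps 1 and 2.

Up to an error that changes the expected loss by at most $C\varepsilon+o(1)$, the vector $\sqrt n(\widehat x_n-x_n^\star)$ therefore equals
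$$-\sqrt{n/n'}\;W^{-1}\frac1{\sqrt{n'}}\sum_tI_t\widehat w(s_t)\tilde\xi(s_t,z_t).$$
Given steps 1–3, this is a sum of bounded martingale differences. Their average conditional covariance is
$$\tilde\nu(\widehat w^2\Gamma)+o_P(1)=\pi(w_{\widehat\varphi}\Gamma)+o_P(1).$$
The martingale central limit theorem and (1) bound the risk by $\mathbb E\Phi(V_{\widehat\varphi})+C\varepsilon+o(1)$. Lemma 7 completes the proof. ∎

## 5 Asymptotic Optimality

We say that $P$ has a *Lipschitz density* if, for some probability $m_{\mathcal Y}$ on $\mathcal Y$,
$$P_x(s,dy\,ds')=p_x(s,y,s')\,m_{\mathcal Y}(dy)\,m(ds'),$$
where $p$ is bounded and is Lipschitz in $(s,s')$ uniformly in $(x,y)$. This is a condition on the true model only, and the neighborhoods $\mathcal N_\tau$ are unchanged.

**Theorem 10 (Asymptotic optimality).** *Suppose that Assumption 2 holds.*

(i) **(Lower bound)** *For every $D$, we have $\mathfrak M\ge\Phi^\star$.*

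(ii) **(Tightness of steering)** *If $D\le2$, then $\mathfrak M=\Phi^\star$.*

(iii) **(Tightness of SFB)** *If $D\ge3$ and $P$ has a Lipschitz density, then $\mathfrak M=\Phi(V_0)$, which is the local risk of averaged SFB.*

(iv) **(Convergent deployments)** *For every $D$, procedures satisfying $\frac1n\sum_{t<n}\|x_t-x^\star\|\to0$ in probability under $P$ have local risk at least $\Phi(V_0)$.*

Part (ii) follows from part (i) and Theorem 9. Before proving the other parts, we identify when the two bounds differ. The next proposition is proved in Appendix B.1.

**Proposition 11 (When steering lowers the variance).** *Fix $c\in\mathbf R^d$ and put $\sigma^2(s)=c^\top W^{-1}\Gamma(s)W^{-\top}c$. Let $H$ solve $H-QH=\sigma^2-\pi(\sigma^2)$. Then $\inf_\varphi c^\top V_\varphi c=c^\top V_0c$ if and only if*
$$Q_xH(s)-QH(s)\le\sigma^2(s)\qquad\text{for all }s,x.\tag{9}$$

The left side of (9) is the value of moving the state, and the right side is the value of the measurement given up. If (9) holds for all $c$, then $V_\varphi\succeq V_0$ for every rule, and averaged SFB is optimal for every loss and every $D$. This includes all models with constant $\Gamma$, in particular stateless ones.

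**Example 12 (Unbounded gain).** Let $\mathcal X=[-1,1]$, $\mathcal S=\{0,1\}$, and $G(x,z)=x-y$. The observation $y$ is zero in state $0$ and a fair sign in state $1$. Independently, the next state is Bernoulli with parameter $p+\gamma x^2$, where $0<p,\gamma<\frac14$. Then $\mathcal D$ is $4\gamma$-Lipschitz in $W_1$, and
$$R(x)=x,\qquad\Gamma(s)=s,\qquad V_0=p.$$
The rule that chooses between $\star$ and $x=1$ by a fair coin has $\nu_\varphi(\{1\})\ge\gamma/4$. Hence
$$V_\varphi\le4p^2/\gamma,\qquad V_0/V_\varphi\ge\gamma/(4p),$$
and the ratio is unbounded as $p\downarrow0$ for any fixed $\gamma$.

Appending $D$ independent uniform coordinates to the state leaves both variances unchanged. By Theorem 10, the gain survives two such coordinates and is lost entirely with three.

Both lower bounds use the following form of the Hájek–Le Cam theorem, proved in Appendix B.2. It does not require the information matrix to converge.

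**Lemma 13 (Minimax bound with random information).** *Let $\mathbb P_{n,u}\ll\mathbb P_{n,0}$ for $u\in\mathbf R^k$. Suppose that, for each $u$, the likelihood ratios $\Lambda_n(u)$ are bounded in $L^2$ and satisfy*
$$\Lambda_n(u)=\exp\big(u^\top Z_n-\tfrac12u^\top J_nu+o_P(1)\big)+o_P(1)$$
*under $\mathbb P_{n,0}$. Suppose that the distance from $J_n$ to a compact set $\mathcal J$ of positive semidefinite matrices is $o_P(1)$. Then, for all statistics $T_n$, matrices $\Psi$, and $\lambda>0$,*
$$\sup_{\mathcal I\text{ finite}}\liminf_n\max_{u\in\mathcal I}\mathbb E_{n,u}\,\mathcal L(T_n-\Psi u)\ge\min_{J\in\mathcal J}\Phi\big(\Psi(J+\lambda I)^{-1}\Psi^\top\big).$$

### 5.1 Tilted Distributions and Proof of Theorem 10(i) and (iv)

Let $f_1,f_2,\dots$ be Lipschitz functions whose span is dense in $L^2(m)$. Fix $i\ge1$. Choose a smooth cutoff $0\le\chi_i\le1$ with $\chi_i(x^\star)=1$, supported within distance $1/i$ of $x^\star$. For $u\in(\mathbf R^d)^i$, put $f_u=\sum_{j\le i}f_ju_j$ and
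$$P_x^{n,u}(s,dz)=\Big(1+n^{-1/2}\chi_i(x)\langle f_u(s),\xi_x(s,z)\rangle\Big)P_x(s,dz).$$
These are probability kernels for large $n$. By Lemma 3(i), the tilt changes the constants of Assumption 1 by $O(n^{-1/2})$, so $P^{n,u}\to P$. By (3) and (4), the equilibrium moves by $n^{-1/2}(\Psi_iu+o(1))$, where
$$\Psi_iu=-W^{-1}\pi(\Gamma f_u).$$

Fix any sequence of procedures, and let $\widehat\mu_n$ be the empirical law of $(s_t,x_t)$. The likelihood ratio is a product of conditional densities $1+O(n^{-1/2})$, so it is bounded in $L^2$. Expanding its logarithm and applying the martingale law of large numbers gives the expansion in Lemma 13 with information $J^i(\widehat\mu_n)$, where
$$u^\top J^i(\mu)u=\int\chi_i(x)^2f_u(s)^\top\Gamma_x(s)f_u(s)\,d\mu.$$

For continuous $f$, the integral $\int(Q_xf-f)\,d\widehat\mu_n$ is a martingale average plus $O(1/n)$. By compactness, the distance from $\widehat\mu_n$ to $\mathcal O$ therefore tends to zero in probability. Lemma 13 with $\mathcal J=J^i(\mathcal O)$ and $\lambda=1/i$ gives a measure $\mu_i\in\mathcal O$ such that
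$$\mathfrak M\ge\Phi(V^i),\qquad V^i=\Psi_i\big(J^i(\mu_i)+I/i\big)^{-1}\Psi_i^\top.$$

Pass to a subsequence with $\mu_i\to\mu\in\mathcal O$, and put $\nu=\mu(\cdot\times\{x^\star\})$. Let $f=\sum_jc_jf_j$ be a finite combination. Insert $u_j=-c_jW^{-\top}v$ into
$$v^\top V^iv=\max_u\big\{2v^\top\Psi_iu-u^\top(J^i(\mu_i)+I/i)u\big\}.$$
Since the supports of $\chi_i$ shrink to $x^\star$, the portmanteau theorem gives
$$V^i\succeq W^{-1}\big[2\pi(f\Gamma)-\nu(f^2\Gamma)\big]W^{-\top}-o(1)I\qquad\text{as }i\to\infty.$$

Let $\varphi$ be the rule obtained from $\mu$ and $\theta$ in (5), so that $\nu\le\nu_\varphi/(1-\theta)$. Approximating $(1-\theta)w_\varphi$ by $f$ in $L^2$ and using (1), we get
$$\mathfrak M\ge\Phi\big((1-\theta)V_\varphi\big)\ge\Phi^\star-C\theta.$$
Letting $\theta\downarrow0$ proves (i).

Under the hypothesis of (iv), $\widehat\mu_n$ converges in probability to $\mu_0$, the only element of $\mathcal O$ supported on $\mathcal S\times\{x^\star\}$. The same argument applies with $\{\mu_0\}$ in place of $\mathcal O$, and then $V_\varphi=V_0$. ∎

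### 5.2 Proof of Theorem 10(iii)

By Theorem 5, it suffices to show that $\mathfrak M\ge\Phi(V_0)$. We would like a tilt that acts only after $N$ consecutive deployments near $x^\star$, because by then the state has forgotten any steering. Such a tilt is not Markov in the state. We imitate it by a Markov model that passes a hidden mark from each state to the next.

**Construction.** Fix $\tau>0$, an integer $N$, and a smooth cutoff $0\le\chi\le1$ with $\chi(x^\star)=1$, supported within distance $r_0$ of $x^\star$.

Cut the unit cube into $2^N$ equal parallel slabs, labeled by $\{\pm1\}^N$. Let $e_j$ be the $j$th sign of the label. Let $\psi$ be a Lipschitz function with values in $[0,1]$ that vanishes on the boundaries of the slabs and is the same on each slab up to translation. Its mean square $c_\psi$ can be made arbitrarily close to one.

Partition $\mathcal S$ into $k=|F|\delta^{-D}$ cells of side $\delta=1/\lceil n^{9/20}\rceil$, and rescale $e_j$ and $\psi$ to each cell. Since $D\ge3$,
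$$n^{-1/2}/\delta\to0,\qquad n/k\to0,\qquad\delta^2/k\le n^{-9/4}.\tag{10}$$
Give each cell $B$ independent fair signs $\omega_{1,B},\dots,\omega_{N,B}$. Define $b_0=1$ and
$$b_j(s)=\omega_{j,B}\,e_j(s)\psi(s)\qquad(s\in B,\ 1\le j\le N).$$
These functions are $O(1/\delta)$-Lipschitz. A product of $b_1,\dots,b_N$ in which some index occurs an odd number of times integrates to zero on every cell.

For a small fixed $\epsilon>0$ and $u\in\mathbf R^d$, put
$$E_j=1+\epsilon\chi(x)\,b_{j-1}(s)\,b_j(s')\quad(1\le j\le N),$$
$$E_{N+1}=1+n^{-1/2}\epsilon^{-N}\chi(x)\,b_N(s)\,\langle u,\xi_x(s,z)\rangle.$$
With $\zeta_x(s)$ the normalizing constant, define
$$P^{\omega,u}_x(s,dz)=\frac1{\zeta_x(s)}\prod_{j=1}^{N+1}E_j\;P_x(s,dz).$$
Constants in $O(\epsilon)$ below may depend on $N,\chi,\psi$. Limits in $n$ are taken with all other parameters fixed.

**Step 1 (The models lie in $\mathcal N_\tau$).** For $A\subset\{1,\dots,N\}$, write $b_A=\prod_{j\in A}b_j$. Then
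$$\prod_{j\le N}E_j=1+\sum_{A\ne\emptyset}c_A(x,s)\,b_A(s'),\tag{11}$$
where $|c_A|\le\epsilon$ and $c_A$ is $O(\epsilon/\delta)$-Lipschitz in $s$.

For a bounded Lipschitz function $f$ of $(x,s,z)$ and $A\ne\emptyset$, put
$$T_Af(x,s)=\int b_A(s')\,f\,P_x(s,dz).$$
The density of $P$ is Lipschitz in $s'$, and $b_A$ integrates to zero on each cell. Thus each cell contributes $O(\delta/k)$, and $T_Af=O(\delta)$. Moreover, $T_Af$ is $O(1)$-Lipschitz in $(x,s)$, because $P_x(s,\cdot)$ is Lipschitz in total variation. It follows that $c_AT_Af$ is $O(\epsilon)$-Lipschitz in $s$.

The terms containing $E_{N+1}-1$ have Lipschitz constant $O(n^{-1/2}/\delta)=o(1)$. Apply these bounds to bounded 1-Lipschitz test functions and to $f=1$. The constants of Assumption 1(ii) then change by $O(\epsilon)+o(1)$. The same holds for parts (i) and (iii), since the density ratio is $1+O(\epsilon)+o(1)$ in $C^{1,1}$ as a function of $x$. For small $\epsilon$ and large $n$, we conclude that $P^{\omega,u}\in\mathcal N_\tau$ for every $\omega$.

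**Step 2 (The normalization is negligible).** Let $X(\omega)$ be the supremum of $|T_Af(x,s)|$ over $x$, $s$, and $A\ne\emptyset$, with $f$ equal to $1$ or to an entry of $\xi_x$ or $\xi_x\xi_x^\top$. Then $|\zeta_x(s)-1|=O(X)$.

Each $T_Af(x,s)$ is a sum of $k$ independent signs with coefficients $O(\delta/k)$. By Hoeffding's inequality and (10), $nT_Af(x,s)$ is sub-Gaussian with variance proxy $O(n^{-1/4})$. A union bound over an $n^{-2}$-net of $\mathcal X\times\mathcal S$, which has polynomial size, gives
$$\mathbb E\,e^{cnX}\to1\qquad\text{for every fixed }c.\tag{12}$$

Fix a sequence of procedures, draw $\omega$, and run the procedure on $P^{\omega,u}$. Deleting the $n$ normalizing constants multiplies the joint density of $\omega$ and the trajectory by a factor within $e^{O(nX)}-1$ of one. By (12), this changes the joint measure by $o(1)$ in total variation.

**Step 3 (The equilibrium moves).** Let $Q'$, $\pi'$, and $R'$ refer to $P^{\omega,u}$ at $x^\star$. By (3) and (11),
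$$R'(x^\star)=n^{-1/2}\epsilon^{-N}\,\pi'(b_N\Gamma)\,u+O(X).$$
For a fixed Lipschitz function $f$ on $\mathcal S$, cancellation on the cells gives, uniformly in $s$ and $\omega$,
$$Q'f=Qf+o(1),\qquad Q'(b_jf)=\epsilon c_\psi\,b_{j-1}\,Qf+o(1).$$
In the second identity, only the term $A=\{j\}$ of (11) survives.

The operator $Q$ preserves Lipschitz functions. By invariance, the first identity gives $\pi'(f)=\pi'(Q^if)+o(1)$ for each fixed $i$, and hence $\pi'(f)\to\pi(f)$. Applying the second identity $N$ times gives
$$\pi'(b_N\Gamma)=(\epsilon c_\psi)^N\pi'(Q^N\Gamma)+o(1)=(\epsilon c_\psi)^N\Sigma+o(1).$$
By (4) and (12), in probability over $\omega$,
$$\sqrt n\,(x^\star_{\omega,u}-x^\star)\to\Psi u,\qquad\Psi=-c_\psi^NW^{-1}\Sigma.\tag{13}$$

**Step 4 (The likelihood factorizes).** After the run, reveal the signs of every cell containing at least two of $s_0,\dots,s_n$. This can only help the estimator. Let $\mathbb P_{n,u}$ be the law of the seed, the trajectory, and the revealed signs.

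Given $\omega$, the likelihood ratio of $u$ against zero is a product of conditional densities $1+O(n^{-1/2})$. It is bounded in $L^2$, and so is its conditional expectation $\Lambda_n(u)$.

By Step 2, we may compute $\Lambda_n(u)$ up to $o_P(1)$ without the normalizing constants. Write $E_{t,j}$ for the factor $E_j$ at time $t$. We must average $\prod_{t,j}E_{t,j}$ over the unrevealed signs.

If a cell is visited only at time $t$, its $j$th sign occurs only in $E_{t-1,j}$ and $E_{t,j+1}$. These two factors have the same difference between their first and second indices. Group all factors by this difference. Distinct groups share no unrevealed sign, so the average factorizes. Each group contains at most one factor that depends on $u$. Therefore
$$\Lambda_n(u)=\prod_{t<n}\big(1+n^{-1/2}\langle u,g_t\rangle\big)+o_P(1),\qquad g_t=\epsilon^{-N}\,\bar b_t\,\chi(x_t)\,\xi_{x_t}(s_t,z_t).$$
Here $\bar b_t\in[-1,1]$ is the mean of $b_N(s_t)$, weighted by the other factors in its group. It does not depend on $u$.

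Call $t\ge N$ *clean* if none of $s_{t-N+1},\dots,s_t$ lies in a revealed cell. For clean $t$, averaging the $N$ signs in turn gives
$$\bar b_t=\epsilon^N\prod_{i=t-N}^{t-1}\chi(x_i)\,\psi(s_{i+1})^2.\tag{14}$$
The vectors $g_t$ are bounded. The expansion in Lemma 13 thus holds with $Z_n=n^{-1/2}\sum_tg_t$ and $J_n=n^{-1}\sum_tg_tg_t^\top$.

**Step 5 (Steering adds no information).** Work under $u=0$. The expected number of pairs of times sharing a cell is $O(n^2/k)=o(n)$. Hence all but $o_P(n)$ times are clean. With $\xi_t=\xi_{x_t}(s_t,z_t)$, formula (14) gives
$$J_n\preceq\frac1n\sum_{t\ge N}Y_t+o_P(1)I,\qquad Y_t=\Big(\prod_{i=t-N}^t\chi(x_i)\Big)\xi_t\xi_t^\top.$$

Let $\mathcal F_i$ be generated by $\omega$ and the history through $s_i$. Whenever $\chi(x_i)>0$, the kernel used at time $i$ is within $C(r_0+N\epsilon)$ of $P_{x^\star}$. Thus, for every bounded $f\ge0$ and every choice of $x_i$,
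$$\mathbb E\big[\chi(x_i)f(s_{i+1})\mid\mathcal F_i\big]\le Qf(s_i)+C(r_0+N\epsilon)\|f\|_\infty.$$
Similarly, $\mathbb E[\chi(x_t)\xi_t\xi_t^\top\mid\mathcal F_t]\preceq\Gamma(s_t)+C(r_0+N\epsilon)I$. Conditioning backwards $N$ times, and using $\|Q^N\Gamma-\Sigma\|_\infty\le C(1-\kappa)^N$, yields
$$\mathbb E[Y_t\mid\mathcal F_{t-N}]\preceq\Sigma+\lambda I,\qquad\lambda=C(1-\kappa)^N+CN(r_0+N\epsilon).$$
The bounded differences $Y_t-\mathbb E[Y_t\mid\mathcal F_{t-N}]$ are uncorrelated at lags greater than $N$. Consequently $J_n\preceq\Sigma+(\lambda+o_P(1))I$.

**Conclusion.** The supremum over $\mathcal N_\tau$ dominates the average over $\omega$. Apply Lemma 13 with $\mathcal J=\{J:0\preceq J\preceq\Sigma+\lambda I\}$, and use (13). For every sequence of procedures,
$$\liminf_nr_{n,\tau}\ge\Phi\Big(c_\psi^{2N}\,W^{-1}\Sigma(\Sigma+2\lambda I)^{-1}\Sigma W^{-\top}\Big).$$
Choose $N$ large, then $r_0$ small and $c_\psi$ close to one, and finally $\epsilon$ small. This makes $\lambda$ arbitrarily small and $c_\psi^{2N}$ arbitrarily close to one. Since $\Sigma(\Sigma+2\lambda I)^{-1}\Sigma\to\Sigma$ even for singular $\Sigma$, the right side approaches $\Phi(V_0)$. This holds for every small $\tau>0$, so $\mathfrak M\ge\Phi(V_0)$. ∎

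## Appendix A. Proofs Deferred from Sections 3 and 4

### A.1 Proof of Lemma 3

Formula (2) expresses $\pi_x$, $R(x)$, and $h_x$ through products of $P_x$, $G(x,\cdot)$, and $(I-Q_x^\circ)^{-1}$. Since $\|Q_x^\circ\|=1-\kappa$, this gives boundedness, smoothness in $x$, and continuity in the model. Up to a constant,
$$h_x=\sum_jQ_x^j\big(P_xG(x,\cdot)-R(x)\big),$$
and the $j$th term is $C\rho^j$-Lipschitz in $s$. This proves (i).

For (ii), note that $R(x^\star)=0$ and that $h(s')-h(s)$ has mean zero under any stationary transition.

For (iii), $R^n\to R$ uniformly, and the Jacobians are bounded and equi-Lipschitz. The Arzelà–Ascoli theorem gives convergence in $C^1$, and hence uniform strong monotonicity. The solution of the variational inequality for $R^n$ on $\mathcal X$ is within $C\|R^n(x^\star)\|$ of $x^\star$. It is therefore eventually an interior zero. The mean value formula gives (4). ∎

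### A.2 Proof of Theorem 5

All objects refer to $P^n$, and all constants are uniform in large $n$. Put $v_t=x_t-x_n^\star$ and $\xi_t=\xi_{x_t}(s_t,z_t)$. Then
$$G(x_t,z_t)=R^n(x_t)+\xi_t+h_{x_t}(s_t)-h_{x_t}(s_{t+1}).\tag{15}$$

For $p\in\{1,2\}$, let $f(v)=\|v\|^{2p}$ and
$$U_t=f(v_t)-\eta_t\langle\nabla f(v_t),h_{x_t}(s_t)\rangle.$$
Thus $|U_t-f(v_t)|\le C\eta_t\|v_t\|^{2p-2}$. Projection is nonexpansive, $\|x_{t+1}-x_t\|\le C\eta_t$, and $\eta_t-\eta_{t+1}\le C\eta_t^2$. A Taylor expansion, (15), and strong monotonicity therefore give, for some $c>0$,
$$\mathbb EU_{t+1}\le(1-c\eta_t)\mathbb EU_t+C\eta_t^2\big(\mathbb E\|v_t\|^{2p-2}+\eta_t^{2p-2}\big).$$
Induction on $t$, first for $p=1$ and then for $p=2$, yields $\mathbb E\|v_t\|^{2p}\le C\eta_t^p$.

Since $\sum_t\eta_t^2<\infty$, the fourth moment bound shows that the projection is inactive at all times $t\ge\log n$, with probability tending to one. At these times $G(x_t,z_t)=(v_t-v_{t+1})/\eta_t$. Summation by parts gives
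$$\sum_{t<n}G(x_t,z_t)=O_P(n^{\alpha/2}).$$
In the sum of (15), the $h$-terms contribute $O(n^{1-\alpha})$, and the error from linearizing $R^n$ is $O_P(n^{1-\alpha})$. Hence
$$\nabla R^n(x_n^\star)\sum_{t<n}v_t=-\sum_{t<n}\xi_t+o_P(\sqrt n).$$

The conditional covariance of $\xi_t$ differs from the base quantity $\Gamma(s_t)$ by $o(1)+O(\|v_t\|)$. The transition kernel differs from the base kernel $Q$ by the same order. The Poisson equation for $\Gamma-\Sigma$ then shows that the average conditional covariance tends to $\Sigma$. The martingale central limit theorem finishes the proof. ∎

### A.3 Proof of Lemma 7

A *run* will mean $\lfloor\sqrt n\rfloor$ steps at a fixed decision. By (2), the average of a bounded function of $(s_t,z_t)$ over a run is within $O(n^{-1/4})$ of its stationary mean in $L^2$. Finite differences of run averages of $G$ near $\tilde x$, with increment $n^{-1/8}$, give a consistent $\widehat W$. Infeasible points and singular matrices occur with vanishing probability and may be handled arbitrarily.

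Take a dyadic partition of $\mathcal S$ and a net of $\mathcal X$, each of size $O(\log n)$ and with mesh tending to zero. Make a run at each net point and form the histogram of transitions. Project each row onto the densities with values in $[\kappa,1/\kappa]$, and extend to $\mathcal X$ by nearest neighbors. We claim that the resulting $\widehat q$ satisfies
$$\int\sup_x\|\widehat q_x(s,\cdot)-q_x(s,\cdot)\|_1\,m(ds)=o_P(1).\tag{16}$$

The sampling error is $n^{-1/4}$ times a power of $\log n$, and replacing $P^n$ by $P$ costs $o(1)$. For the bias, let $A$ average over pairs of cells, and let $A_x$ be the corresponding average weighted by the stationary density. For any bounded $f(s,s')$,
$$|A_xf-f|\le\kappa^{-2}A|f-Af|+|Af-f|.$$
The right side does not depend on $x$ and tends to zero in $L^1(m\otimes m)$. Apply this to $f=q_{x'}$ for $x'$ in a fixed finite net. Lipschitz continuity in $x$, followed by refinement of that net, proves (16).

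Insert $\widehat q_{\tilde x}$ and the cell means of $G(\tilde x,z_t)$ from one run into the second series of (2). The kernels are bounded and the series converges geometrically, so the result is a bounded, $L^1$-consistent estimate of $h$. Use it to form estimates of $\xi$ on a fresh run. The cell means of their outer products give a bounded $\widehat\Gamma\succeq0$ with $\|\widehat\Gamma-\Gamma\|_1=o_P(1)$.

Define $\widehat w_\varphi$ and $\widehat V_\varphi$ by substituting these estimates in Definition 6, with $\star$ read as $\tilde x$. By (2) and (16), the estimated stationary densities converge in $L^1$ uniformly over all rules. Hence $\widehat w_\varphi-w_\varphi\to0$ in $L^2$ and $\widehat V_\varphi-V_\varphi\to0$ in probability, uniformly over rules with $\varphi(\star\mid\cdot)\ge\varepsilon$.

Let $\widehat\varphi$ minimize $\Phi(\widehat V_\varphi)$ over these rules, and put $\widehat w=\widehat w_{\widehat\varphi}$. By Jensen's inequality it suffices to consider rules that are constant on cells and supported on the net and $\star$. The problem is thus finite-dimensional and has a measurable minimizer. Finally, (5) with $\theta=\varepsilon/\kappa^2$ and (1) show that the constraint $\varphi(\star\mid\cdot)\ge\varepsilon$ raises the infimum by at most $C\varepsilon$. ∎

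## Appendix B. Proofs Deferred from Section 5

### B.1 Proof of Proposition 11

Put $v_0=\pi(\sigma^2)=c^\top V_0c$. For a rule $\varphi$, let $\mu_\varphi^{\rm st}$ be the stationary measure of $(s,x)$ restricted to steps at which $\star$ is not selected. Stationarity, applied to $H$, gives
$$\nu_\varphi(\sigma^2)-v_0=\int\big[Q_xH-QH-\sigma^2\big]\,d\mu_\varphi^{\rm st}.\tag{17}$$

If (9) holds, then $\nu_\varphi(\sigma^2)\le v_0$. The inequality $\pi^2/\nu_\varphi\ge2\pi-\nu_\varphi$ yields
$$c^\top V_\varphi c\ge2v_0-\nu_\varphi(\sigma^2)\ge v_0.$$

If (9) fails, then by continuity it fails for some $x\ne x^\star$ on a nonempty open set of states. Let $\varphi$ deploy $x$ with probability one half on that set and select $\star$ otherwise. By (17), $\nu_\varphi(\sigma^2)>v_0$. By (5), for each $\theta\in(0,1)$ some rule selects $\star$ with stationary density $\pi+\theta(\nu_\varphi-\pi)$. Its variance is
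$$v_0-\theta\big(\nu_\varphi(\sigma^2)-v_0\big)+O(\theta^2),$$
which is below $v_0$ for small $\theta$. ∎

### B.2 Proof of Lemma 13

Let $r^*$ be the left side of the claimed inequality. A diagonal argument gives a subsequence along which $\limsup\mathbb E_{n,u}\mathcal L(T_n-\Psi u)\le r^*$ for every rational $u$.

The vectors $Z_n$ are tight, because $\mathbb E\Lambda_n(u)=1$ for $u$ equal to plus or minus each coordinate vector. The functions $f_n(u)=\mathcal L(T_n-\Psi u)$ are uniformly bounded and equi-Lipschitz, so they are tight for locally uniform convergence. Pass to a further subsequence along which $(Z_n,J_n,f_n)$ converges in law to $(Z,J,f)$. Then $J\in\mathcal J$ almost surely.

Put $\Lambda(u)=\exp(u^\top Z-\frac12u^\top Ju)$. Uniform integrability gives $\mathbb E\Lambda(u)=1$ for all $u$, and $\mathbb E[\Lambda(u)f(u)]\le r^*$ for rational $u$. Fatou's lemma extends the latter bound to all $u$.

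Let $\Pi=\mathsf N(0,\lambda^{-1}I)$. The measure $\Lambda(u)\Pi(du)$ is a multiple of a Gaussian law with covariance $(J+\lambda I)^{-1}$. By Anderson's lemma, the mean of $\mathcal L(v-\Psi u)$ under that law is at least $\Phi(\Psi(J+\lambda I)^{-1}\Psi^\top)$ for every $v$. The same bound holds for $f$, which is a bounded, locally uniform limit of such functions. Tonelli's theorem now gives
$$r^*\ge\mathbb E\int\Lambda f\,d\Pi\ge\min_{J\in\mathcal J}\Phi\big(\Psi(J+\lambda I)^{-1}\Psi^\top\big)\cdot\mathbb E\int\Lambda\,d\Pi,$$
and the last expectation equals one. ∎
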